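# A Short Proof of the Rate-Distortion Theorem for Model Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathak and Garg (2026) bound the worst-task distortion of merging $T$ rank-$r$ updates of radius $B$ into $R$ bits. Their lower bound is a floor $B^2(1-d_{\rm eff}/(Tr))$ plus a term proportional to $2^{-2R/d_{\rm eff}}$, where $d_{\rm eff}$ is the dimension spanned by the task subspaces. This paper proves that bound from one orthogonal vector and one union bound. The proof applies to every fixed choice of subspaces and spectra and gives the best possible universal constant, $1/3$. The matching upper bound has an equally short proof. Its constant does not depend on $T$, which answers a question of Pathak and Garg. A separate section shows that the average-case statement used in the original argument is false at high rates, and proves a corrected version.

## 1 Introduction

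**Merging is approximation in a single norm.** A merged model must serve $T$ tasks, each with its own quadratic loss. Write each task in the coordinates that make its loss Euclidean. The worst-task distortion then becomes a squared norm on $\mathbb R^{Tr}$, the admissible inputs become the unit ball of that norm, and the possible outputs become a subspace of dimension $d_{\rm eff}$. If the subspace is proper, some input lies at distance $1$ from it. If it is the whole space, the problem is to cover a ball by smaller copies of itself, and volume decides how many are needed.

**The theorem in question.** The main result of Pathak and Garg (2026, Theorem 3) states that the minimax distortion satisfies

$$
\mathcal D^\star\;\ge\;B^2\Big(1-\frac{d_{\rm eff}}{Tr}\Big)+c_{\rm TQ}\,\frac{B^2d_{\rm eff}}{Tr}\,2^{-2R/d_{\rm eff}}. \tag{1}
$$

Here $c_{\rm TQ}$ is a universal constant, and $d_{\rm eff}$ is evaluated for uniformly random task subspaces. For $Tr\le d$, where $d$ is the ambient dimension, their Theorem 4 states an upper bound $CB^22^{-2R/(Tr)}$. Its constant is $C=25T/3$ at their choice of clipping level.

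**Contributions.**

1. **An elementary lower bound (Theorem 3).** Inequality (1) is proved with $c_{\rm TQ}=1/3$ for every fixed task geometry. The weighted centroid, the max-to-average reduction, the computation of the expected floor, the Shannon converse and the entropy-power estimate are all dispensed with.

2. **An upper bound with no factor of $T$ (Theorem 4).** Coordinatewise rounding gives $C=16$ on every input. A greedy net gives $C=64/9$ at the same rates, and $C=9$ at every rate.

3. **A corrected average-case bound (Proposition 5).** For the average over the hard distribution $P^\star$ of Pathak and Garg, (1) holds when $d_{\rm eff}$ in the exponent is replaced by $d_{\rm eff}(1-1/r)$, for $r\ge2$. This exponent is sharp when $Tr\le d$.

**Scope and limitations.** The lower-bound theorem is proved as stated, and the upper bound is attained by different codes. Two further assertions in the original Theorem 4 are false, as §6 shows. The average distortion under $P^\star$ is not $\Theta(B^22^{-2R/(Tr)})$ uniformly in $R$, and the quantizer with a fixed clipping level does not always meet the stated bound.

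**Paper organization.** §2 credits the tools and §3 fixes the model. The proof of the main theorem is in §4 and the matching codes are in §5. §6 treats $P^\star$ and is not needed for either. §7 discusses what the results mean for the model.

## 2 Related Work

**Limits on merging.** The model and the bound (1) are due to Pathak and Garg (2026), whose six-step argument is the only earlier one known to the author. It reduces merging to quantization of a weighted centroid, and then applies a Shannon converse in the manner of TurboQuant (Zandieh et al., 2025). That last step needs a lower bound on the centroid's entropy power. In a different model, Cao et al. (2026) bound worst-case hidden-state distortion below by a quarter of the squared diameter of the task representations. For identical task geometries, Lemma 1 comes down to the same two-point observation.

**Classical geometry and coding.** The tools in §4 and §5 are old; what is added here is the reduction that makes them sufficient. Lemma 1 is the finite-dimensional case of the lemma of Riesz (1918). Lemma 2 is the standard volume bound of quantization theory (Graf and Luschgy, 2000). The net is the packing argument of Kolmogorov and Tikhomirov (1959). The rounding code is a Golomb–Rice code (Golomb, 1966). Rounding a unit vector at scale $1/\sqrt r$ and using a variable-length code for the resulting integers appears in QSGD (Alistarh et al., 2017) and, with unary coding, in Sparse Dithering (Albasyoni et al., 2020). Each tool is proved below in the form used.

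**Sources on spheres.** Ann et al. (2026) point out that TurboQuant's converse involves a source with no finite ambient differential entropy, and they correct the exponent to reflect the dimension of the sphere. Proposition 5 extends that correction to projections of a product of spheres. Its proof is modeled on the information–MMSE method of Guo et al. (2005), combined with integration by parts as in the van Trees inequality (Gill and Levit, 1995).

## 3 Problem Setup and Preliminaries

**Tasks and distortion.** Fix $T\ge1$, $1\le r\le d$ and $B>0$. Task $t$ consists of a $d\times d$ matrix $H_t\succeq0$ of rank at most $r$ and a vector $\tau_t$. The tuple $(\boldsymbol\tau,\boldsymbol H)$ is *admissible* if $\tau_t\in V_t:=\operatorname{range}(H_t)$ and $\tau_t^\top H_t\tau_t\le B^2$ for all $t$. A model $w\in\mathbb R^d$ has worst-task distortion

$$
\Delta(w):=\max_t\,(w-\tau_t)^\top H_t(w-\tau_t).
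$$

In particular, $\Delta(0)\le B^2$.

**Codes.** A rate-$R$ code encodes $\boldsymbol\tau$ as one of at most $2^R$ messages and decodes the message to a model $w^\star$. Both ends know $\boldsymbol H$, and they may share randomness independent of the input. Define

$$
\mathcal D^\star:=\inf_{\rm codes}\ \sup_{(\boldsymbol\tau,\boldsymbol H)}\mathbb E\,\Delta(w^\star),
\qquad
\mathcal D_{\boldsymbol H}:=\inf_{\rm codes}\ \sup_{\boldsymbol\tau}\ \mathbb E\,\Delta(w^\star),
$$

with suprema over admissible inputs. The first quantity is the rate-distortion function of Pathak and Garg. The second holds the geometry fixed, so $\mathcal D_{\boldsymbol H}\le\mathcal D^\star\le B^2$.

As in their theorems, the geometries considered from now on have $\operatorname{rank}H_t=r$ for all $t$. Write

$$
n:=Tr,\qquad k:=d_{\rm eff}=\operatorname{rank}\Big(\sum_tP_{V_t}\Big)=\dim(V_1+\dots+V_T).
$$

**Task coordinates.** Factor $H_t=B^2A_t^\top A_t$ with $A_t\in\mathbb R^{r\times d}$, and stack the $A_t$ into $A\in\mathbb R^{n\times d}$. The row space of $A_t$ is $V_t$. Hence $A_t$ maps $V_t$ bijectively onto $\mathbb R^r$, and $\operatorname{rank}A=k$.

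Let $|\cdot|$ denote the Euclidean norm. On $\mathbb R^n=(\mathbb R^r)^T$ put

$$
\|x\|:=\max_t|x_t|,\qquad K:=\{x:\|x\|\le1\}.
$$

The substitution $x_t:=A_t\tau_t$ is a bijection from the admissible $\boldsymbol\tau$ onto $K$, and

$$
\Delta(w)=B^2\,\|x-Aw\|^2. \tag{2}
$$

**The distribution $P^\star$.** Under $P^\star$, the $H_t$ have prescribed positive spectra and independent, uniformly random orthonormal eigenframes. Given $\boldsymbol H$, the $x_t$ are independent and uniform on $S^{r-1}$. The space $\sum_tV_t$ is distributed as the span of $n$ independent Gaussian vectors. Thus $k=\min(n,d)=\mathbb E[d_{\rm eff}]$ almost surely.

## 4 Lower Bound

The cases $k<n$ and $k=n$ take one lemma each.

### 4.1 Dependent subspaces

**Lemma 1 (An input that no model improves).** *If $k<n$, there is an $x\in K$ with $\|x-Aw\|\ge1$ for every $w\in\mathbb R^d$.*

*Proof.* Choose $z\ne0$ orthogonal to the range of $A$. Choose unit vectors $x_t$ with $\langle z_t,x_t\rangle=|z_t|$. For every $w$,

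$$
\sum_t|z_t|=\langle z,x\rangle=\langle z,x-Aw\rangle\le\|x-Aw\|\sum_t|z_t|.\qquad\square
$$

### 4.2 Independent subspaces

**Lemma 2 (Volume bound).** *If $x$ is uniform on $K$, every rate-$R$ code satisfies*

$$
\mathbb E\,\|x-Aw^\star\|^2\ \ge\ \frac n{n+2}\,2^{-2R/n}.
$$

*Proof.* Condition on the shared randomness, so that $Aw^\star$ takes at most $2^R$ values. A $\|\cdot\|$-ball of radius $\varepsilon$ has volume $\varepsilon^n\operatorname{vol}K$. A union bound therefore gives $\Pr(\|x-Aw^\star\|\le\varepsilon)\le2^R\varepsilon^n$, and so

$$
\mathbb E\,\|x-Aw^\star\|^2\ \ge\ \int_0^{2^{-R/n}}2\varepsilon\,(1-2^R\varepsilon^n)\,d\varepsilon\ =\ \frac n{n+2}\,2^{-2R/n}.\qquad\square
$$

### 4.3 Main lower bound

**Theorem 3 (Lower bound for every geometry).** *For every $\boldsymbol H$ with all ranks equal to $r$, and every $R\ge0$,*

$$
\mathcal D^\star\ \ge\ \mathcal D_{\boldsymbol H}\ \ge\ B^2\Big(1-\frac kn\Big)+\frac13\cdot\frac{B^2k}{n}\,2^{-2R/k}. \tag{3}
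$$

*In particular, for any spectra, (1) holds with $c_{\rm TQ}=1/3$ and with $d_{\rm eff}$ equal to its expectation under $P^\star$. When $Tr\le d$, it reads $\mathcal D^\star\ge\frac13B^22^{-2R/(Tr)}$.*

*Proof.* If $k<n$, then Lemma 1 and (2) give $\mathcal D_{\boldsymbol H}\ge B^2$, and the right side of (3) is at most $B^2$. If $k=n$, then (3) follows from Lemma 2, since a supremum is at least an average and $n/(n+2)\ge1/3$. Finally, almost every $\boldsymbol H$ drawn from $P^\star$ has $k=\mathbb E[d_{\rm eff}]=\min(n,d)$. $\square$

**Why the constant is $1/3$.** No larger universal constant is possible in (1). Take $T=r=1$, so that $K=[-1,1]$. Let $N=2^R\ge2$ be an integer and put $h=2/(N-1)$. Round $x$ to the nearest point of $\theta+h\mathbb Z$, with ties going upward, where the shared shift $\theta$ is uniform on $[0,h)$. The output lies in a half-open interval of length $2+h=Nh$, so $N$ messages suffice. For every $x$ the error is uniform on $[-h/2,h/2]$. Hence $\mathcal D^\star\le B^2/(3(N-1)^2)$, and letting $N\to\infty$ forces $c_{\rm TQ}\le1/3$.

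For deterministic codes, (3) holds with constant $1$, because $2^R$ balls of radius $\varepsilon$ can cover $K$ only if $2^R\varepsilon^n\ge1$.

## 5 Matching Upper Bound

Suppose that $k=n$, which holds almost surely under $P^\star$ when $Tr\le d$. Then $A$ is onto, so a decoder can realize any $y\in\mathbb R^n$ by emitting $w^\star=A^+y$, where $A^+$ is the pseudoinverse. By (2), it suffices to approximate $x\in K$ by some $y$ in the norm $\|\cdot\|$.

### 5.1 Algorithms

Two deterministic codes are given. The first is efficient and the second has the better constant.

**Rounding code** (for $R=bn$ with $b$ an integer). If $b\le2$, output $y=0$. Otherwise, for each of the $n$ coordinates $g_i$ of $g:=\sqrt r\,x$, send:

1. the sign of $g_i$;
2. a string of $\lfloor|g_i|\rfloor$ ones followed by a zero;
3. the first $b-3$ binary digits of the fractional part of $|g_i|$.

These bits place $g_i$ in an interval of length $2^{3-b}$. The decoder takes $\sqrt r\,y_i$ to be its midpoint.

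**Net code** (for any $R\ge0$). Put $s:=2^{R/n}$. If $s\le3$, output $y=0$. Otherwise put $\varepsilon:=2/(s-1)$, and choose points of $K$ at pairwise distances greater than $\varepsilon$ until no more can be added. Send the index of a chosen point $y$ nearest to $x$.

### 5.2 Achievability guarantee

**Theorem 4 (Achievability with an absolute constant).** *Let $k=n$. Both codes have rate $R$, and on every admissible input they satisfy*

$$
\Delta(w^\star)\le C\,B^2\,2^{-2R/(Tr)}.
$$

*The rounding code has $C=16$. The net code has $C=9$, and $C=64/9$ when $R/n$ is an integer.*

*Proof. Rounding code.* For $b\le2$ the error is $\|x\|\le1\le2^{2-b}$. Let $b\ge3$. By Cauchy–Schwarz, each block contributes at most $r$ to $\sum_i|g_i|$. The message therefore has at most $n(b-1)+\sum_i|g_i|\le bn$ bits, and it can be padded to exactly that length. Each coordinate of $x-y$ has absolute value at most $2^{2-b}/\sqrt r$, so again $\|x-y\|\le2^{2-b}$.

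*Net code.* For $s\le3$ one has $s\|x-y\|\le s$. Let $s>3$. The balls of radius $\varepsilon/2$ around the chosen points are disjoint and lie in $(1+\varepsilon/2)K$. By volume there are at most $(1+2/\varepsilon)^n=2^R$ of them. Since no point can be added, $s\|x-y\|\le s\varepsilon=2s/(s-1)$. In both cases $s\|x-y\|\le3$. If $R/n$ is an integer, then $s\le2$ or $s\ge4$, and $s\|x-y\|\le8/3$. $\square$

**The dependence on $T$.** The bounds hold for every input, so they also hold on average under $P^\star$. The algorithm of Pathak and Garg operates at the rates $R=bn$, with stated constant $25T/3$. At those rates the net code improves on that constant for all $T$, and the rounding code does so for $T\ge2$. Together with Theorem 3, independent subspaces satisfy

$$
\tfrac13\,B^2\,2^{-2R/(Tr)}\ \le\ \mathcal D_{\boldsymbol H}\ \le\ 9\,B^2\,2^{-2R/(Tr)}. \tag{4}
$$

The factor of $T$ left open in their Remark 5 is therefore not intrinsic.

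## 6 The Average under $P^\star$

If the $x_t$ are drawn uniformly from unit *balls*, Lemma 2 and Theorem 4 show that (4) also holds for the optimal average distortion. The distribution $P^\star$ draws them from unit *spheres*, and this changes the answer. For example, if $r=1$ and $T\le d$, then $x\in\{\pm1\}^T$, and $T$ bits give zero distortion. So (1) cannot be read as a bound on the average under $P^\star$. For $r\ge2$ the following statement takes its place.

**Proposition 5 (Spherical inputs).** *Let $r\ge2$, fix $\boldsymbol H$, and put $m:=k(1-1/r)$. If the $x_t$ are independent and uniform on $S^{r-1}$, every rate-$R$ code satisfies*

$$
\mathbb E\,\Delta(w^\star)\ \ge\ B^2\Big(1-\frac kn\Big)+e^{-3}\,\frac{B^2k}{n}\,2^{-2R/m}. \tag{5}
$$

*If $k=n$, some code has $\Delta(w^\star)\le144\,B^22^{-2R/m}$ on all such inputs.*

*Proof. Step 1 (the floor).* Condition on the shared randomness. Let $y_1,\dots,y_N$, with $N\le2^R$, be the possible values of $Aw^\star$. Let $P$ be the orthogonal projector onto the range of $A$, and put $v_j:=Px-y_j$ and $Q:=\mathbb E\min_j|v_j|^2$. Since $\mathbb E\,xx^\top=I/r$, one has $\mathbb E|Px|^2=k/r$. The inequality $\|\cdot\|^2\ge|\cdot|^2/T$ and Pythagoras give

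$$
\mathbb E\,\Delta(w^\star)/B^2\ \ge\ 1-k/n+Q/T. \tag{6}
$$

*Step 2 (integration by parts).* Let $\Pi$ be the block-diagonal projector with blocks $I-x_tx_t^\top$. Then $\mathbb E\operatorname{tr}(\Pi P)=m$. For a smooth $F:\mathbb R^n\to\mathbb R^n$, the divergence theorem on each sphere gives

$$
\mathbb E\operatorname{tr}(\Pi\,\nabla F)=(r-1)\,\mathbb E\langle x,F\rangle .
$$

For $\lambda>0$, take probability weights $p_j\propto e^{-\lambda|v_j|^2/2}$. Put $F:=\sum_jp_jv_j$ and $q(\lambda):=\mathbb E\sum_jp_j|v_j|^2$. Differentiation gives

$$
\nabla F=P-\lambda\sum_jp_jv_jv_j^\top+\lambda FF^\top,
$$

so $\mathbb E\operatorname{tr}(\Pi\,\nabla F)\ge m-\lambda q$. Since $F=PF$, Cauchy–Schwarz gives $\mathbb E\langle x,F\rangle\le\sqrt{kq/r}$. Hence $m-\lambda q\le\sqrt{(r-1)mq}$. If $q\le m/\lambda$, the right side is at most $m\sqrt{(r-1)/\lambda}$. Whether or not $q\le m/\lambda$, it follows that

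$$
q(\lambda)\ \ge\ \frac m\lambda\Big(1-\sqrt{(r-1)/\lambda}\Big). \tag{7}
$$

*Step 3 (integration in $\lambda$).* The function $\psi(\lambda):=-2\,\mathbb E\ln\big(N^{-1}\sum_je^{-\lambda|v_j|^2/2}\big)$ satisfies $\psi'=q$ and $0\le\psi(\lambda)\le2\ln N+\lambda Q$. For $a\ge1$, integrating (7) from $r-1$ to $a(r-1)$ therefore gives

$$
m(\ln a-2)\ \le\ 2R\ln2+a(r-1)Q .
$$

The choice $a=e^32^{2R/m}$ yields $Q\ge e^{-3}(k/r)2^{-2R/m}$. With (6), this proves (5).

*Step 4 (a matching code).* For $0<\varepsilon\le1$, take a maximal $\varepsilon$-separated subset of $S^{r-1}$. The open balls of radius $\varepsilon/2$ around its points are disjoint and lie in the shell with radii $1\pm\varepsilon/2$. Their number is thus at most

$$
(2/\varepsilon+1)^r-(2/\varepsilon-1)^r\ \le\ 2r(3/\varepsilon)^{r-1}\ \le\ (12/\varepsilon)^{r-1}.
$$

When $k=n$, using this net in every block gives $\|x-y\|\le\varepsilon$ with at most $(12/\varepsilon)^m$ codewords. Take $\varepsilon=12\cdot2^{-R/m}$, and output $0$ if this exceeds $1$. $\square$

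**Comparison of the exponents.** With $b=R/k$, one has $2^{-2R/m}=2^{-2R/k}\cdot2^{-2b/(r-1)}$. The average-case form of (1) therefore holds with constant $e^{-3}/4$ as long as $b\le r-1$. When $Tr\le d$, it fails for every positive constant as $b\to\infty$.

**Remark 6 (Fixed clipping).** For $Tr\le d$, the encoder of Pathak and Garg quantizes a randomly rotated vector of squared length $T^{-1}\sum_t\tau_t^\top H_t\tau_t=B^2$. That vector is uniform on the sphere of radius $B$ in $\mathbb R^n$, while all codewords lie in the cube $[-5B/\sqrt n,\,5B/\sqrt n]^n$. For $n>25$, its expected squared distance to the cube is positive and independent of $R$. The squared quantization error equals the average task distortion, so the distortion does not tend to zero as $R\to\infty$. The unary field of the rounding code removes the need to clip.

## 7 Discussion and Limitations

**The worst-case floor is all or nothing.** By Lemma 1, a single linear dependence among the task subspaces makes $\mathcal D_{\boldsymbol H}=B^2$ at every rate. Taking $H_1=H_2$ shows that $\mathcal D^\star=B^2$ whenever $T\ge2$, so in that range (1) even holds with constant $1$. This is why Theorem 3 is proved for each fixed $\boldsymbol H$: it then covers independent subspaces, where rate matters, and does not depend on an adversarial choice of geometry. The graded floor $B^2(1-k/n)$ arises from averaging, as (6) shows.

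**Conditioning is not charged.** The model places no constraint on the size of $w^\star$. For nearly dependent subspaces, $A^+y$ can be very large, and a quadratic loss may then describe a real network poorly. The results here concern the quadratic model only, and make no claim about cross-entropy loss or about the experiments of Pathak and Garg.
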